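\documentclass[preprint,12pt]{elsarticle}

\usepackage{amssymb,amsthm,amsmath,a4wide}

\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newdefinition{rem}[thm]{Remark}
\newdefinition{defn}[thm]{Definition}
\newdefinition{exmp}[thm]{Example}

\newcommand{\CS}{\mathfrak{C}_S}
\newcommand{\CG}{\mathfrak{C}_S^{G}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\Opt}{\operatorname{Opt}}

\begin{document}

\begin{frontmatter}

\title{\LARGE Extreme and exposed semilinear copulas\\ in arbitrary dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We characterize the extreme points, the closed faces and the exposed points of the class of $d$--copulas that are linear in their smallest argument, for every $d\ge2$ and under any prescribed permutation symmetry. For $d=2$ these are the lower semilinear copulas, whose extreme points were found by Durante, Fern\'andez-S\'anchez and \'Ubeda-Flores. In each of these classes a typical element, in the sense of Baire category, is extreme but not exposed. The extreme points of the exchangeable upper semilinear $d$--copulas are determined as well.
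\end{abstract}

\end{frontmatter}

\section{Introduction}

Copulas separate the dependence among several random quantities from their individual behaviour (see, e.g., \cite{DurSem16}). When a family of copulas is convex and compact, its extreme points are the models from which all the others are obtained by mixing. Its exposed points are the models that occur as the only solution of a linear optimization problem over the family.

One such family consists of the bivariate lower semilinear copulas, which go back to \cite{Dur06,DKMS08}. Durante, Fern\'andez-S\'anchez and \'Ubeda-Flores \cite{DFU} proved that a member of this family is extreme exactly when its diagonal section $\delta$ satisfies $x\delta'(x)/\delta(x)\in\{1,2\}$ almost everywhere. Later work has dealt with Markov products \cite{MaiTru}, with the position of the family among the exchangeable copulas \cite{DFT26}, and with measures of association \cite{FLS}. In the last of these papers the same condition on $\delta$ describes the case of equality between Chatterjee's $\xi$ and Kendall's $\tau$. Multivariate versions have been built from shock models \cite{DQU07,MSS16} and by linear interpolation \cite{ADD16,SloSch20}. To our knowledge, their extreme points have not been described, and the exposed points are not known even in the bivariate case.

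Here we consider all $d$--copulas that are linear in their smallest argument. This class is convex and compact. It contains the shock models just mentioned and, after passing to survival copulas, the interpolation models. We show that its elements are described by failure rates that take values in polytopes of balanced weights and may depend on all earlier failures. The extreme elements are those whose rates are almost everywhere vertices (Theorem~\ref{T:main}). The theorem of \cite{DFU} is the case $d=2$, where the only non-trivial polytope is a segment.

We also find all closed faces (Theorem~\ref{T:faces}) and all exposed points (Theorem~\ref{T:exposed}). For $d\le3$, and within the exchangeable class for every $d$, an extreme point is exposed if, and only if, its rates are almost everywhere locally constant. Without symmetry this simple criterion fails for every $d\ge4$. Finally, the extreme points form a dense $G_\delta$ set, while the exposed points form a dense set of first category (Theorem~\ref{T:typical}). These results go beyond \cite{DFU} already for $d=2$, where they also answer a question in \cite{FLS} on the continuity of $\xi$.

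Several of our tools come from other fields. Describing a law by history-dependent rates is standard for point processes \cite{Jac75}, and balanced weights come from cooperative game theory \cite{Sha67}. The vertex criterion is analogous to the fact that the extreme finite occupation measures of a Markov decision process come from deterministic strategies \cite{PiuZha}. Dynamic programming and approximation by rapid switching are borrowed from control theory (for the latter, see \cite{War72}). A related density theorem for causal couplings is proved in \cite{BeiLac}.

\section{Preliminaries}

Let $d\ge2$ and $N=\{1,\dots,d\}$. A \emph{$d$--copula} is the distribution function of a random vector $(U_1,\dots,U_d)$ whose components are uniform on $[0,1]$. The $d$--copulas form a compact set for the uniform norm, on which pointwise and uniform convergence agree \cite{DurSem16}. We write $\Pi(\bu)=\prod_iu_i$ and $M(\bu)=\min_iu_i$. The words ``null'' and ``almost everywhere'' (a.e.) refer to Lebesgue measure.

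\begin{defn}
A $d$--copula $C$ is (lower) \emph{semilinear} if, for every $i\in N$ and all fixed $(u_j)_{j\ne i}$, the function $u_i\mapsto C(\bu)$ is linear on $[0,\min_{j\ne i}u_j]$. The class of these copulas is denoted by $\CS^d$. If $G$ is a group of permutations of $N$, then $\CG$ is the set of those $C\in\CS^d$ that are invariant under the permutations of the arguments by $G$.
\end{defn}

The group $G$ is arbitrary unless otherwise stated. The trivial group gives $\CS^d$, and the full group gives the \emph{exchangeable} class. Each $\CG$ is defined by linear identities between values of $C$, so it is convex and compact. It contains every copula of the form $u_{(1)}\prod_{k\ge2}g_k(u_{(k)})$, where $u_{(1)}\le\dots\le u_{(d)}$ are the ordered arguments. In particular, it contains $\Pi$, $M$ and the copulas of \cite{DQU07,MSS16}.

For $d=2$ we recover the class of \cite{DKMS08}. Its elements are
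$$C_\delta(u,v)=(u\wedge v)\,\frac{\delta(u\vee v)}{u\vee v},$$
where $\delta$ is a copula diagonal with $\delta(x)\le x\delta'(x)\le2\delta(x)$ a.e. The result that we extend reads as follows.

\begin{thm}[{\cite[Theorems 2 and 3]{DFU}}]\label{T:DFU}
The copula $C_\delta$ is an extreme point of $\CS^2$ if, and only if, $x\delta'(x)/\delta(x)\in\{1,2\}$ for a.e.\ $x\in\,]0,1]$.
\end{thm}

A convex set $F\subseteq\CG$ is a \emph{face} if it contains $C_1,C_2\in\CG$ whenever it contains $\alpha C_1+(1-\alpha)C_2$ for some $\alpha\in\,]0,1[$. Thus $C$ is \emph{extreme} when $\{C\}$ is a face. It is \emph{exposed} if it is the only maximizer over $\CG$ of a continuous linear functional on the space of continuous functions on $[0,1]^d$, that is, of $C'\mapsto\int C'\,d\mu$ for a finite signed Borel measure $\mu$. Exposed points are extreme.

For a non-empty $R\subseteq N$, the polytope of \emph{balanced weights} on $R$ is
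$$
B(R)=\Big\{w=(w_T)_{\emptyset\ne T\subseteq R}\colon\ w_T\ge0,\quad\sum_{T\ni i}w_T=1\ \text{ for all }i\in R\Big\}.
$$
We put $|w|=\sum_Tw_T$ and $\supp w=\{T\colon w_T>0\}$. Then $w_T\le1$ and $1\le|w|\le d$. The element that gives weight $1$ to each singleton is denoted by $\iota$.

If a polytope is the intersection of an affine subspace with the non-negative orthant, then
\begin{itemize}
\item[(V)] $w$ is a vertex if, and only if, no other element has its support contained in $\supp w$.
\end{itemize}
In particular, $w$ is a vertex of $B(R)$ exactly when the indicator vectors $\one_T$, $T\in\supp w$, are linearly independent. The supports of the vertices are the \emph{minimal balanced collections} of \cite{Sha67}. For $|R|\le3$ they are the partitions of $R$ and, if $|R|=3$, the collection of the three pairs, with weights $1/2$.

\section{Extreme multivariate semilinear copulas}\label{sec:main}

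Given a copula $C$, let $P_C$ be the law on $]0,\infty[^d$ of the vector $X$ with $X_i=-\ln U_i$, so that
$$P_C(X_1>t_1,\dots,X_d>t_d)=C(e^{-t_1},\dots,e^{-t_d}).$$
We regard $X_i$ as the failure time of component $i$. Let $\theta_1<\theta_2<\cdots$ be the distinct values among the $X_i$, let $\theta_0=0$, and call $K_j=\{i\colon X_i=\theta_j\}$ the $j$th \emph{block}. Put $R(t)=\{i\colon X_i>t\}$, and let $\F_a$ be the $\sigma$--field generated by the events $\{X_j>t\}$ with $j\in N$ and $t\le a$.

A \emph{chain} of length $k\ge0$ is a sequence $\sigma=(T_1,\dots,T_k)$ of disjoint non-empty subsets of $N$. We set $R_\sigma=N\setminus\bigcup_jT_j$ and call $\sigma$ \emph{complete} if $R_\sigma=\emptyset$. For a non-empty $T\subseteq R_\sigma$, the chain $\sigma T$ is obtained by appending $T$. Let $\Gamma_\sigma$ be the event that the first $k$ blocks are $T_1,\dots,T_k$, and let
$$\Delta_k=\{\bt=(t_1,\dots,t_k)\colon0<t_1<\dots<t_k\}.$$
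Here $\Delta_0$ is a single point of measure one, and $t_0=0$. In the sequel $k$ always denotes the length of $\sigma$. The \emph{history before $t$} is the pair $(\sigma,\bt)$ formed by the blocks $K_j$ and the times $\theta_j$ with $\theta_j<t$.

For an incomplete chain $\sigma$, put
$$B_\sigma=\{w\in B(R_\sigma)\colon w_{gT}=w_T\text{ for all $T$ and all }g\in G\text{ with }g\sigma=\sigma\}.$$
This polytope contains $\iota$ and satisfies (V). If $G$ is trivial, then $B_\sigma=B(R_\sigma)$.

\begin{defn}
A \emph{rate system} is a family $h$ of Borel maps $h_\sigma=(h_{\sigma,T})_T\colon\Delta_{k+1}\to B_\sigma$, indexed by the incomplete chains, such that $h_{g\sigma,gT}=h_{\sigma,T}$ for all $g\in G$.
\end{defn}

The map $h_\sigma$ can be chosen freely for one chain in each $G$--orbit, and it then determines the others. All constructions of rate systems below are understood in this way.

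Given $h$, define recursively $f_\emptyset=1$ and, for $(\bt,t)\in\Delta_{k+1}$,
\begin{equation}\label{eq:rec}
s_\sigma(\bt,t)=f_\sigma(\bt)\exp\Big(-\int_{t_k}^t|h_\sigma(\bt,r)|\,dr\Big),\qquad
f_{\sigma T}(\bt,t)=s_\sigma(\bt,t)\,h_{\sigma,T}(\bt,t).
\end{equation}
Since $|h_\sigma|\ge1$, we have $f_{\sigma T}(\bt,t)\le s_\sigma(\bt,t)\le e^{-t}$ and
\begin{equation}\label{eq:tail}
s_\sigma(\bt,t)=\sum_T\int_t^\infty f_{\sigma T}(\bt,r)\,dr,\qquad
f_\sigma(\bt)=\sum_T\int_{t_k}^\infty f_{\sigma T}(\bt,r)\,dr.
\end{equation}
Hence there is a unique probability measure $P_h$ on $]0,\infty[^d$ under which, for every chain $\sigma$, the law of $(\theta_1,\dots,\theta_k)$ on the event $\Gamma_\sigma$ has density $f_\sigma$. The set of reachable states is
$$\Omega_\sigma=\{s_\sigma>0\}=\{(\bt,t)\in\Delta_{k+1}\colon f_\sigma(\bt)>0\}.$$
By \eqref{eq:tail} and Fubini's theorem, for incomplete $\sigma$ and Borel $\phi\ge0$,
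\begin{equation}\label{eq:occ}
\E\Big[\one_{\Gamma_\sigma}\int_{\theta_k}^{\theta_{k+1}}\phi(\theta_1,\dots,\theta_k,t)\,dt\Big]=\int_{\Delta_{k+1}}\phi\,s_\sigma.
\end{equation}

If $(\sigma,\bt)$ is the history before $t$, the \emph{current rate} is $h(t)=h_\sigma(\bt,t)$, with $h_T(t)=0$ for $T\not\subseteq R_\sigma$. Note that $R_\sigma=R(t)$ unless $t$ is a failure time. Call $Z(t)$ \emph{predictable} if it is a Borel function of $t$ and of the history before $t$. Applying \eqref{eq:occ} to $\phi\,h_{\sigma,T}$ and summing over $\sigma$, we get, for predictable $Z\ge0$,
\begin{equation}\label{eq:comp}
\E\sum_jZ(\theta_j)\one_{\{K_j=T\}}=\E\int_0^\infty Z(t)\,h_T(t)\,dt.
\end{equation}

The next result takes over the role that the diagonal section plays for $d=2$.

\begin{thm}\label{T:rep}
The measures $P_C$ with $C\in\CG$ are exactly the measures $P_h$ with $h$ a rate system. Moreover, $P_{h'}=P_h$ if, and only if, $h'_\sigma=h_\sigma$ a.e.\ on $\Omega_\sigma$ for every incomplete $\sigma$.
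\end{thm}

\begin{proof}
A probability measure $P$ on $]0,\infty[^d$ equals $P_C$ for some $C\in\CS^d$ if, and only if,
\begin{equation}\label{eq:mem}
P(A\cap\{X_i>b\})=e^{-(b-a)}P(A\cap\{X_i>a\})\qquad(i\in N,\ 0\le a\le b,\ A\in\F_a).
\end{equation}
Indeed, it is enough to test \eqref{eq:mem} on the events $A=\{X_j>t_j\text{ for all }j\}$ with $0\le t_j\le a$, which form a $\pi$--system generating $\F_a$. The case $a=0$ says that the margins are standard exponential. The general case then says that $C(\bu)/u_i$ does not depend on $u_i\in\,]0,\min_{j\ne i}u_j]$.

We claim that \eqref{eq:mem} is equivalent to
\begin{equation}\label{eq:pred}
\E\,Z(X_i)=\E\int_0^{X_i}Z(t)\,dt\qquad\text{for all $i\in N$ and all predictable }Z\ge0.
\end{equation}
Let $A\in\F_a$ and $\rho(t)=P(A\cap\{X_i>t\})$. For $Z=\one_A\one_{]b,\infty[}$ with $b\ge a$, \eqref{eq:pred} reads $\rho(b)=\int_b^\infty\rho$. This holds for all $b\ge a$ exactly when $\rho(b)=e^{-(b-a)}\rho(a)$ for all $b\ge a$. The sets $A\times\,]a,\infty[$ with $A\in\F_a$ form a $\pi$--system that contains the whole space. They generate the same $\sigma$--field as $t$ and the history before $t$, because
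$$\{X_j\le c,\ X_j<t\}=\bigcup_{q\in\mathbb Q,\ q>0}\{X_j\le c\wedge q\}\times\,]q,\infty[.$$
The claim now follows from the monotone class theorem.

If $P=P_h$, summing \eqref{eq:comp} over $T\ni i$ gives \eqref{eq:pred}. Moreover, $P_h$ is $G$--invariant, since $f_{g\sigma}=f_\sigma$. So $P_h=P_C$ for some $C\in\CG$.

Conversely, let $C\in\CG$, and let $\nu_\sigma$ be the law of $(\theta_1,\dots,\theta_k)$ on $\Gamma_\sigma$ under $P_C$. Take $Z(t)=\phi(\bt,t)$ if the history before $t$ is of the form $(\sigma,\bt)$, and $Z(t)=0$ otherwise. For $i\in R_\sigma$, \eqref{eq:pred} becomes
\begin{equation}\label{eq:nu}
\sum_{T\ni i}\int\phi\,d\nu_{\sigma T}=\E\Big[\one_{\Gamma_\sigma}\int_{\theta_k}^{\theta_{k+1}}\phi(\theta_1,\dots,\theta_k,t)\,dt\Big].
\end{equation}
If $\nu_\sigma$ is absolutely continuous, the right-hand side vanishes whenever $\phi=0$ a.e. By induction, every $\nu_\sigma$ has a density $f_\sigma$, and we may choose versions with $f_{g\sigma}=f_\sigma$.

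Define $s_\sigma$ by the first formula in \eqref{eq:tail}. The right-hand side of \eqref{eq:nu} equals $\int\phi\,s_\sigma$, so that, a.e.,
\begin{equation}\label{eq:bal}
\sum_{T\ni i}f_{\sigma T}=s_\sigma\qquad\text{for all }i\in R_\sigma.
\end{equation}
Put $h_{\sigma,T}=f_{\sigma T}/s_\sigma$ where \eqref{eq:bal} holds and $0<s_\sigma<\infty$, and $h_\sigma=\iota$ elsewhere. This is a rate system, and $f_{\sigma T}=s_\sigma h_{\sigma,T}$ a.e. For a.e.\ $\bt$, the function $s_\sigma(\bt,\cdot)$ is absolutely continuous, starts from $f_\sigma(\bt)$ at $t_k$, and satisfies $\partial_ts_\sigma=-|h_\sigma|s_\sigma$. Thus \eqref{eq:rec} holds a.e., and $P_C=P_h$.

Finally, $P_h$ determines $f_{\sigma T}$ and $s_\sigma$ a.e., hence also their ratio on $\Omega_\sigma$. The opposite implication follows from \eqref{eq:rec} by induction on $k$.
\end{proof}

From now on each $C\in\CG$ comes with a rate system $h$ and the functions \eqref{eq:rec}. The objects attached to $C'$ or $C_n$ carry a prime or a superscript $n$. We need two facts on convergence.

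\begin{lem}\label{L:conv}
Let $C,C_1,C_2,\ldots\in\CG$.
\begin{enumerate}
\item[(i)] $C_n\to C$ uniformly if, and only if, $P_{C_n}(A)\to P_C(A)$ for every Borel set $A$.
\item[(ii)] If $f^n_\sigma\to f_\sigma$ a.e., and $h^n_\sigma\to h_\sigma$ a.e.\ on $\Omega_\sigma$, then $f^n_{\sigma T}\to f_{\sigma T}$ a.e.\ for every $T$.
\end{enumerate}
\end{lem}

\begin{proof}
(i) Let $C_n\to C$. For complete $\sigma$ we have $0\le e^{t_k}f^n_\sigma\le1$, and $e^{-t_k}$ is integrable on $\Delta_k$. Every subsequence has a further subsequence along which all the functions $e^{t_k}f_\sigma^n$ converge weak$^*$ in $L^\infty(\Delta_k)$. Along it, $P_{C_n}$ converges on every Borel set to a probability measure. This measure agrees with $P_C$ on orthants, so it equals $P_C$. The converse is clear.

(ii) For a.e.\ $\bt$ with $f_\sigma(\bt)>0$, use dominated convergence in the exponent in \eqref{eq:rec}. If $f_\sigma(\bt)=0$, use $f^n_{\sigma T}(\bt,t)\le f^n_\sigma(\bt)$.
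\end{proof}

For $C\in\CG$, let $F(C)=\{C'\in\CG\colon P_{C'}\ll P_C\}$. If $C'\in F(C)$, then $f'_{\sigma T}=0$ a.e.\ on $\{f_{\sigma T}=0\}$, and therefore
\begin{equation}\label{eq:supp}
\supp h'_\sigma\subseteq\supp h_\sigma\qquad\text{a.e.\ on }\Omega'_\sigma.
\end{equation}

\begin{thm}\label{T:faces}
The smallest closed face of $\CG$ containing $C$ is $F(C)$. Every non-empty closed face is of this form.
\end{thm}

\begin{proof}
The set $F(C)$ is a face, and it is closed by Lemma~\ref{L:conv}(i). Let $C'\in F(C)$. Define $h^n_\sigma=h'_\sigma$ at the points $(\bt,t)$ where $t\le n$ and $h'_\sigma\le nh_\sigma$ coordinatewise, and $h^n_\sigma=h_\sigma$ elsewhere. Let $C_n$ be the corresponding copula. By \eqref{eq:supp}, $h^n_\sigma\to h'_\sigma$ a.e.\ on $\Omega'_\sigma$. Lemma~\ref{L:conv}(ii), induction on $k$ and dominated convergence give $C_n\to C'$.

Now $h^n_\sigma\le nh_\sigma$, and the exponents in \eqref{eq:rec} for $h^n$ and $h$ differ by at most $dn$. Hence $P_{C_n}\le\kappa P_C$ with $\kappa=(ne^{dn})^d>1$. It follows that $\widetilde C=(\kappa C-C_n)/(\kappa-1)$ is a copula, and it satisfies the linear identities that define $\CG$. Since $C=\kappa^{-1}C_n+(1-\kappa^{-1})\widetilde C$, every face containing $C$ contains $C_n$. So every closed face containing $C$ contains $C'$.

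If $F$ is a non-empty closed face, take a sequence $(D_n)_{n\ge1}$ dense in $F$ and put $C=\sum_n2^{-n}D_n\in F$. Then $F(C)\subseteq F$. Equality holds because $F(C)$ is closed and contains every $D_n$.
\end{proof}

We can now describe the extreme points.

\begin{thm}\label{T:main}
For $C\in\CG$, the following statements are equivalent:
\begin{enumerate}
\item[(a)] $C$ is an extreme point of $\CG$;
\item[(b)] for every incomplete chain $\sigma$, $h_\sigma(\bt,t)$ is a vertex of $B_\sigma$ for a.e.\ $(\bt,t)\in\Omega_\sigma$;
\item[(c)] the only $C'\in\CG$ with $P_{C'}\ll P_C$ is $C$ itself.
\end{enumerate}
\end{thm}

\begin{proof}
Statements (a) and (c) are equivalent by Theorem~\ref{T:faces}.

Assume (b) and let $C'\in F(C)$. If $f'_\sigma=f_\sigma$ a.e., then $\Omega'_\sigma=\Omega_\sigma$ up to a null set. By \eqref{eq:supp} and (V), $h'_\sigma=h_\sigma$ a.e.\ on this set, and so $f'_{\sigma T}=f_{\sigma T}$ a.e. Induction on $k$ gives $C'=C$.

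Assume (c). Every element of $B_\sigma$ is a convex combination of vertices, so its support contains the support of a vertex. Enumerate the vertices of $B_\sigma$, and let $h'_\sigma(\bt,t)$ be the first one whose support lies in $\supp h_\sigma(\bt,t)$. This defines a rate system, and by \eqref{eq:rec} each $f'_\sigma$ vanishes wherever $f_\sigma$ does. Thus $C'\in F(C)$, so $C'=C$. Now (b) follows from the last part of Theorem~\ref{T:rep}.
\end{proof}

In the two main cases, the criterion is a simple condition on the sets of components that can fail together.

\begin{cor}\label{C:main}
Let $C\in\CS^d$, and put $\mathcal T_\sigma(\bt,t)=\{T\colon f_{\sigma T}(\bt,t)>0\}$.
\begin{enumerate}
\item[(i)] $C$ is extreme in $\CS^d$ if, and only if, for every incomplete $\sigma$ and a.e.\ $(\bt,t)\in\Omega_\sigma$, the vectors $\one_T$, $T\in\mathcal T_\sigma(\bt,t)$, are linearly independent.
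\item[(ii)] An exchangeable $C$ is extreme in the exchangeable class if, and only if, for every incomplete $\sigma$ and a.e.\ $(\bt,t)\in\Omega_\sigma$, all members of $\mathcal T_\sigma(\bt,t)$ have the same cardinality.
\end{enumerate}
\end{cor}

\begin{proof}
On $\Omega_\sigma$ we have $\mathcal T_\sigma=\supp h_\sigma$, which gives (i). For the full group and $r=|R_\sigma|$, the polytope $B_\sigma$ consists of the weights $w_T=c_{|T|}\ge0$ with $\sum_{m=1}^r\binom{r-1}{m-1}c_m=1$. It is a simplex with barycentric coordinates $\binom{r-1}{m-1}c_m$, which gives (ii).
\end{proof}

\begin{rem}\label{R:two}
If $d=2$, then $B_\sigma$ is a single point for $\sigma\ne\emptyset$, while $B_\emptyset$ is a segment parametrized by $|w|\in[1,2]$. Since $s_\emptyset(t)=\delta(e^{-t})$, we have $|h_\emptyset(t)|=x\delta'(x)/\delta(x)$ a.e., where $x=e^{-t}$. So Theorem~\ref{T:main} contains Theorem~\ref{T:DFU}.
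\end{rem}

\begin{exmp}
Let $d=3$, and let each pair of components be hit by a shock at an exponential time of rate $1/2$, the three times being independent. The resulting copula is $C(\bu)=u_{(1)}\sqrt{u_{(2)}}$. Its rate $h_\emptyset$ gives weight $1/2$ to each pair, and one component is left after the first failure. Hence $C$ is extreme in $\CS^3$. Its bivariate margins have diagonal $x^{3/2}$, so none of them is extreme in $\CS^2$.
\end{exmp}

\section{The subclass of upper semilinear copulas}

Let $\mathfrak U^d$ be the set of exchangeable $d$--copulas $D$ such that, for each $x$, the function $D(x,u_2,\dots,u_d)$ is affine on the simplex $x\le u_2\le\dots\le u_d\le1$. These are the multivariate upper semilinear copulas of \cite{ADD16,SloSch20}. Such a copula is determined by its marginal diagonals $\delta_j(x)=D(x,\dots,x,1,\dots,1)$, where $x$ appears $j$ times and $\delta_0=1$.

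If $C$ is the survival copula of $D$, then $D(\bu)=P_C(X_i\le t_i\text{ for all }i)$ with $u_i=1-e^{-t_i}$. The following lemma places $\mathfrak U^d$ in our setting. The concentration of these copulas on lower-dimensional sets for $d\ge3$ was observed in \cite{SloSch20}.

\begin{lem}\label{L:upper}
A copula $D$ belongs to $\mathfrak U^d$ if, and only if, its survival copula $C$ is exchangeable and semilinear, and $X$ has $P_C$--a.s.\ at most two blocks.
\end{lem}

\begin{proof}
Let $D\in\mathfrak U^d$. We test \eqref{eq:mem} on the generating $\pi$--system of the events $A=\{X_j\le t_j\text{ for }j\in S\}$, with $S\subseteq N$ and $t_j\le a$. The cases $S=\emptyset$ and $i\in S$ are immediate. Otherwise, for $b\ge a$, the probability $P_C(A\cap\{X_i>b\})$ is an affine function of $u_i=1-e^{-b}$ that vanishes at $u_i=1$. This gives \eqref{eq:mem}. If $d\ge3$, the trivariate margin of $D$ is affine in $(u_2,u_3)$ on $u_1\le u_2\le u_3$, so every box in this region has volume zero. By exchangeability, $X$ has a.s.\ no three distinct coordinates.

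Conversely, let $x=1-e^{-t}=u_1\le\dots\le u_d$. On the event $\{R(t)=R\}$, with $1\notin R\ne\emptyset$, the $X_i$ with $i\in R$ coincide a.s. By \eqref{eq:mem},
$$D(\bu)=P_C(R(t)=\emptyset)+\sum_{1\notin R\ne\emptyset}P_C(R(t)=R)\,\frac{u_{\min R}-x}{1-x},$$
which is affine in $(u_2,\dots,u_d)$.
\end{proof}

For this class, extremality can be read from the diagonals, as in Theorem~\ref{T:DFU}.

\begin{thm}
Let $D\in\mathfrak U^d$, and put $q_m=\sum_{j=0}^{d-m}(-1)^j\binom{d-m}{j}\delta_{m+j}$. Then $D$ is an extreme point of $\mathfrak U^d$ if, and only if, for $m=1,\dots,d-1$ and a.e.\ $x\in\,]0,1[$,
$$\binom{d-1}{m-1}\frac{(1-x)^2}{q_0(x)}\left(\frac{q_m(x)}{1-x}\right)'\in\{0,1\}.$$
\end{thm}

\begin{proof}
By Lemma~\ref{L:upper}, the affine injection $D\mapsto C$ maps $\mathfrak U^d$ onto a face of the exchangeable semilinear class. So $D$ is extreme exactly when $C$ is extreme in that class. For incomplete $\sigma\ne\emptyset$, the rate $h_\sigma$ is a.e.\ on $\Omega_\sigma$ the vertex with support $\{R_\sigma\}$. By Theorem~\ref{T:main}, only $h_\emptyset$ has to be examined.

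Let $x=1-e^{-t}$ and $|T|=m$. Inclusion--exclusion gives $q_m(x)=P_C(R(t)=N\setminus T)$. Thus $q_0(x)=s_\emptyset(t)$ and, for $1\le m\le d-1$,
$$q_m(x)=\int_0^tf_{(T)}(r)\,e^{-(t-r)}\,dr.$$
Differentiating, we obtain $f_{(T)}(t)=(1-x)^2\big(q_m(x)/(1-x)\big)'$ a.e. Hence the quantities in the statement are the first $d-1$ of the $d$ barycentric coordinates of $h_\emptyset(t)$. They all lie in $\{0,1\}$ exactly at the vertices.
\end{proof}

\section{Exposed semilinear copulas}

Theorem~\ref{T:main} imposes no regularity on the choice of the vertices. Being exposed does impose some, and it also ties together the rates used before and after a failure.

For a non-empty $R\subseteq N$ and a real function $v$ defined at least on the subsets of $R$, put
$$H_R(v)=\max_{w\in B(R)}\sum_Tw_T\big(v(R\setminus T)-v(R)\big),$$
and let $\Opt_R(v)$ be the set of maximizers. We agree that $H_\emptyset(v)=0$ and $\Opt_\emptyset(v)=\{0\}$.

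A \emph{window} for an incomplete chain $\sigma=(T_1,\dots,T_k)$ is a non-empty open box
$$W=I_1\times\dots\times I_k\times\,]a,b[\ \subseteq\Delta_{k+1}$$
with rational endpoints. To it we attach the event
$$A_W=\{X_i\in I_j\text{ for }i\in T_j,\ j\le k;\quad X_i>a\text{ for }i\in R_\sigma\}\in\F_a.$$

\begin{defn}
A window $W$ for $\sigma$ \emph{supports} $C\in\CG$ if there is a real function $v$ on the subsets of $R_\sigma$ such that
\begin{itemize}
\item[(E1)] $P_C$--a.s.\ on $A_W$, we have $h(t)\in\Opt_{R(t)}(v)$ for a.e.\ $t\in\,]a,b[$;
\item[(E2)] $\Opt_{R_\sigma}(v)\cap B_\sigma$ is a single point.
\end{itemize}
\end{defn}

For an extreme $C$, these conditions form a finite system of linear inequalities in $v$, which depends only on the vertices used on $A_W$ during $]a,b[$. If the history before $t$ is $(\sigma,\bt)$ and $(\bt,t)\in W$, then $A_W$ occurs. So, by \eqref{eq:occ}, for a supporting window,
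\begin{equation}\label{eq:const}
h_\sigma\text{ equals the single point in (E2) a.e.\ on }W\cap\Omega_\sigma.
\end{equation}

\begin{thm}\label{T:exposed}
A copula $C\in\CG$ is an exposed point of $\CG$ if, and only if, for every incomplete chain $\sigma$, the windows for $\sigma$ that support $C$ cover $\Omega_\sigma$ up to a null set.
\end{thm}

\begin{proof}
Suppose that the covering condition holds. For each $\sigma$ and each supporting window $W$ for $\sigma$, fix a function $v$ as in the definition. For $C'\in\CG$ put
$$L_{\sigma,W}(C')=\E'\Big[\one_{A_W}\int_a^b\Big(H_{R(t)}(v)-\sum_Th'_T(t)\big(v(R(t)\setminus T)-v(R(t))\big)\Big)dt\Big].$$
This quantity is non-negative, and it vanishes exactly when $C'$ satisfies (E1) with this $v$. By \eqref{eq:comp},
$$L_{\sigma,W}(C')=\int_a^b\E'\big[\one_{A_W}H_{R(t)}(v)\big]\,dt-\E'\big[\one_{A_W}\big(v(R(b))-v(R(a))\big)\big].$$
Each probability $P_{C'}(A_W\cap\{R(t)=R\})$ is the $C'$--volume of a box, that is, a signed sum of $2^d$ values of $C'$. Hence $L_{\sigma,W}$ is the restriction of a continuous linear functional. There are countably many pairs $(\sigma,W)$, so we may choose $c_{\sigma,W}>0$ such that $L=\sum c_{\sigma,W}L_{\sigma,W}$ converges in norm. Then $L\ge0$ on $\CG$ and $L(C)=0$.

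If $L(C')=0$, then \eqref{eq:const} holds for both $C$ and $C'$, with the same points. Thus $h'_\sigma=h_\sigma$ a.e.\ on $\Omega_\sigma\cap\Omega'_\sigma$. Induction in \eqref{eq:rec} gives $f'_\sigma=f_\sigma$ a.e.\ for all $\sigma$, so $C'=C$. Therefore $-L$ exposes $C$.

Conversely, let $C$ be the only maximizer of $\int C'\,d\mu$ over $\CG$. After averaging, we may assume that $\mu$ is $G$--invariant. By Fubini's theorem,
$$\int C'\,d\mu=\E'\psi(X),\qquad\text{where}\quad\psi(\mathbf x)=\mu\Big(\prod_i[e^{-x_i},1]\Big).$$
Let $Q$ be the countable set of those $t>0$ for which $|\mu|$ charges one of the hyperplanes $\{u_i=e^{-t}\}$. The bounded Borel function $\psi$ is continuous at every point that has no coordinate in $Q$. We proceed in three steps.

\emph{Step 1: value functions.} For $R\subseteq N$, let $\mathcal V_R$ be the space of bounded Borel functions of $(\by,t)\in\,]0,\infty[^{N\setminus R}\times[0,\infty[$ that are continuous at every point where $\by$ has no coordinate in $Q$. It is a Banach space for the supremum norm. We construct $V_R\in\mathcal V_R$ by induction on $|R|$, starting from $V_\emptyset(\by,t)=\psi(\by)$.

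For $t>0$ and $S\subseteq R$, write
$$v_{\by,t}(S)=V_S\big((\by,t\one_{R\setminus S}),t\big),$$
where $(\by,t\one_{R\setminus S})$ extends $\by$ by the value $t$ on $R\setminus S$. For $R\neq\emptyset$ we require
\begin{equation}\label{eq:fix}
V_R(\by,t)=\int_t^\infty e^{-d(r-t)}\max_{w\in B(R)}\Big(\sum_Tw_T\,v_{\by,r}(R\setminus T)+(d-|w|)V_R(\by,r)\Big)dr.
\end{equation}
Regard the right-hand side as an operator acting on $V_R$. It maps $\mathcal V_R$ into itself by dominated convergence, since the values $r\in Q$ may be ignored. As $0\le d-|w|\le d-1$, it is a contraction with constant $(d-1)/d$. So \eqref{eq:fix} has a unique solution. By uniqueness, the family $(V_R)$ is unchanged when $G$ acts simultaneously on $R$ and $\by$. The maximum in \eqref{eq:fix} equals $H_R(v_{\by,r})+d\,V_R(\by,r)$. Hence $V_R(\by,\cdot)$ is Lipschitz, and
\begin{equation}\label{eq:HJB}
\partial_tV_R(\by,t)=-H_R(v_{\by,t})\qquad\text{for a.e.\ }t.
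\end{equation}

\emph{Step 2: the optimal rates.} To a history $(\sigma,\bt)$ we attach the vector $\by$ with $y_i=t_j$ for $i\in T_j$, and we write $V_\sigma(\bt,t)=V_{R_\sigma}(\by,t)$. For $C'\in\CG$ and incomplete $\sigma$, put
$$\gamma'_\sigma(\bt,t)=H_{R_\sigma}(v_{\by,t})-\sum_Th'_{\sigma,T}(\bt,t)\big(v_{\by,t}(R_\sigma\setminus T)-v_{\by,t}(R_\sigma)\big)\ge0.$$
By \eqref{eq:rec} and \eqref{eq:HJB},
$$-\partial_t(s'_\sigma V_\sigma)(\bt,t)=(s'_\sigma\gamma'_\sigma)(\bt,t)+\sum_Tf'_{\sigma T}(\bt,t)\,V_{\sigma T}\big((\bt,t),t\big)\qquad\text{a.e.}$$
Let $J_\sigma=\int_{\Delta_k}f'_\sigma(\bt)V_\sigma(\bt,t_k)\,d\bt$. Integration over $\Delta_{k+1}$ gives $J_\sigma=\int s'_\sigma\gamma'_\sigma+\sum_TJ_{\sigma T}$. Here $J_\emptyset=V_N(0)$, and the sum of $J_\sigma$ over the complete chains is $\E'\psi(X)$. Summing over the incomplete chains, we obtain
\begin{equation}\label{eq:ver}
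\int C'\,d\mu=V_N(0)-\sum_\sigma\int s'_\sigma\gamma'_\sigma.
\end{equation}

The function $v_{\by,t}$ is invariant under the stabilizer of $\sigma$. Averaging a maximizer over this group shows that $\Opt_{R_\sigma}(v_{\by,t})\cap B_\sigma$ is non-empty, and it is a face of $B_\sigma$. Enumerate the vertices of $B_\sigma$, and consider the two rate systems that select the first and the last vertex of this face, respectively. By \eqref{eq:ver}, both give maximizers, so both give $C$. Theorem~\ref{T:rep} now yields, for every incomplete $\sigma$,
\begin{equation}\label{eq:opt}
\Opt_{R_\sigma}(v_{\by,t})\cap B_\sigma=\{h_\sigma(\bt,t)\}\qquad\text{for a.e.\ }(\bt,t)\in\Omega_\sigma.
\end{equation}

\emph{Step 3: localization.} Fix $(\bt^0,t^0)\in\Omega_\sigma$ that satisfies \eqref{eq:opt} and has no coordinate in $Q$. Almost every point of $\Omega_\sigma$ is of this kind. Put $v=v_{\by^0,t^0}$, so that (E2) holds.

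A vertex that is not optimal for $v$ stays non-optimal under small perturbations of $v$. So there is $\varepsilon>0$ such that $\Opt_R(\tilde v)\subseteq\Opt_R(v)$ whenever $R\subseteq R_\sigma$ and $|\tilde v-v|<\varepsilon$ on the subsets of $R$. By \eqref{eq:occ} and \eqref{eq:opt}, applied to all chains, a.s.\ and for a.e.\ $t$ we have $h(t)\in\Opt_{R(t)}(\tilde v_t)$, where
$$\tilde v_t(S)=V_S\big((X_i\wedge t)_{i\notin S},t\big),\qquad S\subseteq R(t).$$
Let $W$ be a window containing $(\bt^0,t^0)$ whose sides are shorter than $\eta$. On $A_W$, and for $t\in\,]a,b[$, we have $R(t)\subseteq R_\sigma$ and $|t-t^0|<\eta$. Moreover, $(X_i\wedge t)_{i\in N}$ differs from $(\by^0,t^0\one_{R_\sigma})$ by less than $\eta$ in each coordinate. The latter vector has no coordinate in $Q$. Since $V_S\in\mathcal V_S$, for small $\eta$ we get $|\tilde v_t-v|<\varepsilon$ on the subsets of $R(t)$. Thus (E1) holds, and $W$ supports $C$.
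\end{proof}

In several cases the criterion can be made simpler. We say that $C$ has \emph{locally constant rates} if, for every incomplete $\sigma$, a.e.\ point of $\Omega_\sigma$ has a neighbourhood $O$ such that $h_\sigma$ is a.e.\ constant on $O\cap\Omega_\sigma$.

\begin{thm}\label{T:local}
Every exposed point of $\CG$ is extreme and has locally constant rates. The converse holds in $\CS^2$, in $\CS^3$, and in the exchangeable class of any dimension.
\end{thm}

\begin{proof}
The first assertion follows from Theorem~\ref{T:exposed} and \eqref{eq:const}.

In the listed cases, the support of a vertex $w$ of $B_\sigma$ is either a partition or a family of sets of equal size. So we may define $p_i=1/|T|$ for $i\in T\in\supp w$. With $p(T)=\sum_{i\in T}p_i$, we have $p_i>0$ for all $i\in R_\sigma$ and $p(T)=1$ for all $T\in\supp w$. In particular, no member of $\supp w$ properly contains another.

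Let $C$ be extreme with locally constant rates. Call a point of $\Omega_\sigma$ \emph{good} if the value of $h_\sigma$ there is a vertex, and $h_\sigma$ takes this value a.e.\ on the part of $\Omega_\sigma$ in some neighbourhood of the point. As $\Delta_{k+1}$ has a countable base, a.e.\ point of $\Omega_\sigma$ is good. By Fubini's theorem, for a.e.\ $(t_1,\dots,t_{k+1})\in\Omega_\sigma$, each $(t_1,\dots,t_j)$ with $j\le k+1$ is a good point of $\Omega_{(T_1,\dots,T_{j-1})}$. Fix such a point, and let $w^1,\dots,w^{k+1}$ be the corresponding vertices. Since $f_\sigma(t_1,\dots,t_k)>0$, we have $T_j\in\supp w^j$ for $j\le k$. Choose a window $W$ around the point whose projection on the first $j$ coordinates lies in the $j$th of these neighbourhoods, for every $j$. We show that $W$ supports $C$.

Suppose that $A_W$ occurs and that the first $j-1$ blocks are $T_1,\dots,T_{j-1}$, where $j\le k$. Then $K_j\subseteq T_j$ and $\theta_j\in I_j$. So $K_j\in\supp w^j$ a.s., which forces $K_j=T_j$. By induction, $\Gamma_\sigma$ holds a.s.\ on $A_W$. Put $w=w^{k+1}$. Then, a.s.\ on $A_W$, we have $h(t)=w$ for a.e.\ $t\in\,]a,b\wedge\theta_{k+1}[$, and $K_{k+1}\in\supp w$ if $\theta_{k+1}<b$.

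For $S\subseteq R_\sigma$, let $v(S)=1$ if $R_\sigma\setminus S$ contains a member of $\supp w$, and $v(S)=0$ otherwise. Let $p$ be attached to $w$ as above. Then $v(R_\sigma)=0$. For non-empty $T$ we have $v(R_\sigma\setminus T)\le p(T)$, with equality exactly when $T\in\supp w$. Thus every $w'\in B(R_\sigma)$ satisfies
$$\sum_Tw'_T\,v(R_\sigma\setminus T)\le\sum_Tw'_T\,p(T)=p(R_\sigma),$$
with equality exactly when $\supp w'\subseteq\supp w$. By (V), $\Opt_{R_\sigma}(v)\cap B_\sigma=\{w\}$. This proves (E2), and also (E1) before $\theta_{k+1}$. For $\theta_{k+1}<t<b$, the function $v$ equals $1$ on all subsets of $R(t)$, so every rate is optimal. Hence $W$ supports $C$, and Theorem~\ref{T:exposed} applies.
\end{proof}

Together with Remark~\ref{R:two}, this gives the counterpart of Theorem~\ref{T:DFU} for exposed points.

\begin{cor}
The copula $C_\delta$ is an exposed point of $\CS^2$ if, and only if, a.e.\ point of $[0,1]$ lies in an open interval on which $\delta(x)=cx$ or $\delta(x)=cx^2$ for some constant $c$.
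\end{cor}

\begin{exmp}
Let $Y\subset[0,1]$ be closed, nowhere dense and of positive measure, and let
$$\delta(x)=x\exp\Big(-\int_x^1\frac{\one_Y(r)}{r}\,dr\Big).$$
Then $x\delta'(x)/\delta(x)=1+\one_Y(x)$ a.e., so $C_\delta$ is extreme. There is no interval on which $\delta(x)=cx^2$, and the open intervals on which $\delta(x)=cx$ cover only a null subset of $Y$. So $C_\delta$ is not exposed.
\end{exmp}

The next example shows that the converse in Theorem~\ref{T:local} fails in $\CS^d$ for every $d\ge4$, even for constant rates.

\begin{exmp}
Let $d\ge4$ and let $G$ be trivial. Let $w$ give weight $1/2$ to each of
$$\{1\},\quad\{1,2,3\},\quad\{2,4\},\quad\{3,4\},$$
and weight $1$ to $\{i\}$ for $i\ge5$. Then $w\in B(N)$, and the indicator vectors of these sets are linearly independent. Put $h_\emptyset\equiv w$ and $h_\sigma\equiv\iota$ for $\sigma\ne\emptyset$. The corresponding copula $C$ is extreme by Theorem~\ref{T:main}.

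Suppose that a window $W=\,]a,b[$ for the empty chain supports $C$ with a function $v$, and write $z_T=v(N\setminus T)$. By \eqref{eq:const}, $w$ is the only element of $\Opt_N(v)$. Moving the weights of $\{1\}$ and $\{1,2,3\}$ to $\{1,2\}$ and $\{1,3\}$ gives another element of $B(N)$, so
$$z_{\{1\}}+z_{\{1,2,3\}}>z_{\{1,2\}}+z_{\{1,3\}}.$$
With positive probability, $A_W$ occurs and $R(t)=N\setminus\{1\}$ on a subinterval of $]a,b[$. By (E1), $\iota\in\Opt_{N\setminus\{1\}}(v)$. Comparing $\iota$ with the partition in which $\{2\}$ and $\{3\}$ are merged, we get
$$z_{\{1,2\}}+z_{\{1,3\}}-2z_{\{1\}}\ge z_{\{1,2,3\}}-z_{\{1\}}.$$
The two inequalities contradict each other. So $C$ is not exposed.
\end{exmp}

\section{Typical semilinear copulas}

We now compare the sizes of the sets of extreme and exposed points. We use the following classical result \cite{Kle58}.

\begin{thm}[Straszewicz--Klee]\label{T:Klee}
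Every extreme point of a compact convex subset of a normed space is a limit of exposed points.
\end{thm}

\begin{thm}\label{T:typical}
The extreme points of $\CG$ form a dense $G_\delta$ subset of $\CG$. The exposed points form a dense subset of first category. In particular, a typical element of $\CG$ is extreme and not exposed.
\end{thm}

\begin{proof}
The non-extreme points form the union over $n$ of the compact sets
$$\{(C_1+C_2)/2\colon C_1,C_2\in\CG,\ \|C_1-C_2\|_\infty\ge1/n\},$$
so the extreme points form a $G_\delta$ set.

Let $\langle r\rangle$ be the fractional part of $r$. If $\beta$ is a Borel function with values in $[0,1]$, then the indicator of $\{t\colon\langle nt\rangle<\beta(t)\}$ converges to $\beta$ weak$^*$ in $L^\infty$. For constant $\beta$ this is the averaging property of periodic functions. It follows for simple $\beta$, and then in general by enclosing $\beta$ between two uniformly close simple functions.

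Fix $C\in\CG$ and $k\in\{0,\dots,d-1\}$. For each incomplete $\sigma$ of length $k$, use a triangulation of $B_\sigma$ to write $h_\sigma=\sum_j\alpha_jw^j$ as a convex combination of the vertices, with Borel coefficients. Put
$$h^n_\sigma(\bt,t)=w^j\qquad\text{if}\quad\sum_{l<j}\alpha_l(\bt,t)\le\langle nt\rangle<\sum_{l\le j}\alpha_l(\bt,t),$$
and leave the rates of the chains of other lengths unchanged. For every $\bt$, we have $h^n_\sigma(\bt,\cdot)\to h_\sigma(\bt,\cdot)$ weak$^*$. Hence $s^n_\sigma\to s_\sigma$ pointwise.

The densities of the complete chains of length at most $k$ do not change. If a complete chain $\pi$ of length $l$ begins with $\sigma T$, then $f^n_\pi$ is the product of $s^n_\sigma h^n_{\sigma,T}$ and a factor in $[0,1]$ that does not depend on $n$. Also $f^n_\pi\le e^{-t_l}$. Integrating first in $t_{k+1}$ and then using dominated convergence, we get $\int_Af^n_\pi\to\int_Af_\pi$ for every Borel set $A$. So $C_n\to C$. Applying this approximation successively for $k=0,\dots,d-1$, we find copulas arbitrarily close to $C$ all of whose rates are vertices. They are extreme by Theorem~\ref{T:main}. By Theorem~\ref{T:Klee}, the exposed points are dense as well.

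For a non-empty open interval $I\subset\,]0,\infty[$ with rational endpoints and a vertex $w$ of $B_\emptyset$, let $F_{I,w}$ be the set of $C\in\CG$ with $h_\emptyset=w$ a.e.\ on $I$. By Theorem~\ref{T:local}, these countably many sets cover the exposed points. By (V),
$$F_{I,w}=\{C\in\CG\colon P_C(\theta_1\in I,\ K_1\notin\supp w)=0\}.$$
So $F_{I,w}$ is a face, and it is closed by Lemma~\ref{L:conv}(i). It cannot contain both $\Pi$ and $M$. If $C'\notin F_{I,w}$, then $(1-\varepsilon)C+\varepsilon C'\notin F_{I,w}$ for all $C\in\CG$ and $\varepsilon\in\,]0,1[$. Hence $F_{I,w}$ is nowhere dense.
\end{proof}

Density leads to one more description of the extreme points. It is an instance of the principle that weak convergence to extreme values is strong (compare \cite{Vis84}).

\begin{thm}
A copula $C\in\CG$ is extreme if, and only if, $P_{C_n}\to P_C$ in total variation for every sequence $(C_n)$ in $\CG$ that converges uniformly to $C$.
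\end{thm}

\begin{proof}
There is a constant $\kappa$ such that $\|w'-w\|_1\le\kappa\sum_{T\notin\supp w}w'_T$ for every $\sigma$, every vertex $w$ of $B_\sigma$ and every $w'\in B_\sigma$. For the finitely many vertices $w'$ this follows from (V), and it extends to all $w'$ by convexity. If $C$ is extreme and $C_n\to C$, then Lemma~\ref{L:conv}(i) gives
$$\int_{\Omega_\sigma}s^n_\sigma\,\|h^n_\sigma-h_\sigma\|_1\le\kappa\sum_T\int_{\{f_{\sigma T}=0\}}f^n_{\sigma T}\longrightarrow0.$$
So every subsequence has a further subsequence along which the integrands on the left tend to $0$ a.e., for all $\sigma$. Suppose that $f^n_\sigma\to f_\sigma$ a.e.\ along it. Since $s^n_\sigma(\bt,t)\ge f^n_\sigma(\bt)\exp(-d\,t)$, we get $h^n_\sigma\to h_\sigma$ a.e.\ on $\Omega_\sigma$. By Lemma~\ref{L:conv}(ii) and induction, all the densities converge a.e., hence in $L^1$. This is convergence in total variation.

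Conversely, take extreme points $C_n\to C$, and assume that $P_{C_n}\to P_C$ in total variation. Along a subsequence, all $f^n_{\sigma T}$ converge a.e.\ to $f_{\sigma T}$. By \eqref{eq:bal}, $s^n_\sigma\to s_\sigma$ a.e. So, a.e.\ on $\Omega_\sigma$, the rate $h^n_\sigma$ is eventually a vertex and tends to $h_\sigma$. Thus $C$ is extreme by Theorem~\ref{T:main}.
\end{proof}

We end with an application to Chatterjee's coefficient of a bivariate copula,
$$\xi(C)=6\int_{[0,1]^2}(\partial_1C)^2-2.$$
Fuchs, Limbach and Sch\"urrer \cite[Theorem 3.2 and Corollary 3.3]{FLS} proved that $\xi(C_\delta)\le\tau(C_\delta)$, where $\tau$ is Kendall's tau, with equality exactly when $x\delta'(x)/\delta(x)\in\{1,2\}$ a.e. In Section 3.3 of that preprint they leave open whether $\xi$ is continuous on $\CS^2$.

\begin{cor}
The restriction of $\xi$ to $\CS^2$ is continuous at $C$, for the uniform norm, if, and only if, $C$ is an extreme point of $\CS^2$.
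\end{cor}

\begin{proof}
The function $\tau$ is continuous, and $\xi=\tau$ on the dense set of extreme points. So $\xi$ is discontinuous at every $C$ with $\xi(C)<\tau(C)$, that is, at every non-extreme point.

Let $C$ be extreme and $C_n\to C$ in $\CS^2$. The uniformly bounded functions $\partial_1C_n$ converge to $\partial_1C$ as distributions, hence weakly in $L^2$. Therefore
$$\xi(C)\le\liminf_n\xi(C_n)\le\limsup_n\xi(C_n)\le\lim_n\tau(C_n)=\tau(C)=\xi(C),$$
which proves the continuity at $C$.
\end{proof}

\section{Conclusions}

In every dimension, and under every permutation symmetry, a semilinear copula is extreme exactly when its failure rates are vertices of the relevant polytopes at almost all reachable states. The closed faces are determined by absolute continuity. Exposed points satisfy a further local condition, which reduces to local constancy of the rates in $\CS^2$, in $\CS^3$ and in the exchangeable classes. A typical semilinear copula meets the vertex condition and fails the local one.

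\end{document}
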